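# A Short Proof that Fixed-Cost Querying in DL-Lite Is First-Order Rewritable

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the data complexity of querying weighted description logic knowledge bases under cost-based semantics. Bienvenu and Manière showed that, for $\text{DL-Lite}^{\mathcal H}_{\text{bool}}$ ontologies and a fixed cost bound $k$, possible answers to conjunctive queries and certain answers to instance queries are first-order rewritable, and hence in $\mathrm{AC}^0$ in data complexity. We give a short, self-contained proof of their theorem. The violations of an interpretation with cost at most $k$ involve at most $2k$ elements. We leave these elements untouched and rebuild the rest of the interpretation from types. A single lemma about this construction yields both directions of the correctness proof, for both semantics.

## 1 Introduction

In ontology-mediated query answering, a dataset (ABox) is queried together with an ontology (TBox), often written in a description logic (DL) of the DL-Lite family (Calvanese et al. 2007; Artale et al. 2009). Classical semantics gives no useful answers when the two contradict each other. The cost-based semantics of Bienvenu, Bourgaux, and Jean (2024) therefore let an interpretation violate axioms and assertions, at a price determined by their weights. Given a budget $k$, an answer is *possible* if it holds in some interpretation within budget, and *certain* if it holds in all of them.

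Bienvenu and Manière (2026), cited below as (BM 2026), analysed the data complexity of these semantics. Most of the problems are intractable. Their main positive result (Theorem 8 there) is that, for $\text{DL-Lite}^{\mathcal H}_{\text{bool}}$ and fixed $k$, possible answers to conjunctive queries and certain answers to instance queries admit first-order (FO) rewritings. Their proof, the only one we know of, first moves all violations into a region that can be predicted from the ABox. This requires types that count role successors, a notion of rare type, and an analysis of how violations spread from rare individuals to their neighbours. A second model construction, based on 'safe' types, then shows that the rewriting is sound.

We reprove this theorem in full, starting from the observation that violations need not be moved or predicted. They involve at most $2k$ elements, and existential quantifiers can find the individuals among them. Once these elements are set aside, all that matters about any other element is which instance queries it satisfies. Section 4.1 shows that the interpretation can be rebuilt from this information, with any number (at least two) of copies of each type. Section 4.2 applies this lemma twice: to shrink an interpretation to constant size, and to expand it over a given ABox. The proof needs no counting of successors, no neighbourhood analysis and no closure of the role hierarchy, and it treats the two semantics together.

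From (BM 2026) we keep the encoding of weights and the overall shape of the rewriting: a disjunction over small interpretations, with a universal test on the remaining individuals. The other ingredients also have precedents. Treating $\exists r$ as a unary predicate underlies the classical $\mathrm{AC}^0$ bounds of Artale et al. (2009). Keeping part of a model and rebuilding the rest from copies of types is familiar from two-variable logic (Grädel, Kolaitis, and Vardi 1997) and from circumscribed DLs (Lutz, Manière, and Nolte 2023). In graph algorithms, it is standard to quantify over a few deleted vertices (Bulian and Dawar 2017) and to record edges to them as colours (Grohe, Kreutzer, and Siebertz 2017). Our proof does not invoke any result from these papers.

## 2 Preliminaries

**Knowledge bases.** A *role* is a role name $r$ or its inverse $r^-$. We set $(r^-)^-=r$ and identify the atom $r^-(t,t')$ with $r(t',t)$. *Basic concepts* are concept names $A$ and expressions $\exists r$ with $r$ a role. A $\text{DL-Lite}^{\mathcal H}_{\text{bool}}$ *TBox* $\mathcal T$ consists of finitely many *concept inclusions* (CIs) $C\sqsubseteq D$ between Boolean combinations of basic concepts and *role inclusions* (RIs) $r\sqsubseteq s$ between roles. An *ABox* $\mathcal A$ consists of finitely many assertions $A(a)$ and $r(a,b)$, and $\mathsf{Ind}(\mathcal A)$ is its set of individuals.

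Interpretations $\mathcal I=(\Delta^{\mathcal I},\cdot^{\mathcal I})$ are as usual and may be infinite. When an ABox is under consideration, its individuals belong to $\Delta^{\mathcal I}$ and denote themselves.

**Queries.** A *conjunctive query* (CQ) is a conjunction of concept and role atoms over variables and individuals, in which some variables are existentially quantified. It is *Boolean* if no variable is free. An *instance query* (IQ) is a CQ with one atom, such as $A(x)$, $r(a,b)$, $\exists y\,r(x,y)$ or $\exists x\,r(x,x)$.

**Complexity.** The only external result we use is that evaluating a fixed FO formula over a finite structure is in $\mathrm{AC}^0$ (Immerman 1999).

## 3 Cost-Based Semantics

We follow the definitions in (BM 2026). In a *weighted* TBox or ABox, each axiom or assertion $\tau$ carries a weight $\omega(\tau)\in\mathbb N_{>0}\cup\{\infty\}$.

**Definition 1.** The set of *violations* of a CI or RI $\tau=E\sqsubseteq F$ in $\mathcal I$ is $\mathit{vio}_\tau(\mathcal I)=E^{\mathcal I}\setminus F^{\mathcal I}$. With $\infty\cdot 0=0$, the *TBox cost* and the *cost* of $\mathcal I$ are
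$$
\omega_{\mathcal T}(\mathcal I)=\sum_{\tau\in\mathcal T}\omega(\tau)\,|\mathit{vio}_\tau(\mathcal I)|,
\qquad
\omega(\mathcal I)=\omega_{\mathcal T}(\mathcal I)+\sum_{\alpha\in\mathcal A,\ \mathcal I\not\models\alpha}\omega(\alpha).
$$

**Definition 2.** A tuple $\vec a$ from $\mathsf{Ind}(\mathcal A)$ is a *$k$-cost possible* (resp. *certain*) *answer* to a CQ $q$ if $\mathcal I\models q(\vec a)$ for some (resp. every) $\mathcal I$ with $\omega(\mathcal I)\le k$.

The problem $\mathrm{CQA}^k_p$ asks whether a Boolean CQ is $k$-cost possible, and $\mathrm{IQA}^k_c$ asks whether a Boolean IQ is $k$-cost certain. In data complexity, the weighted ABox is the only input.

Rewritings are evaluated over the finite structure $\mathcal D_{\mathcal A}$ with domain $\mathsf{Ind}(\mathcal A)$ in which each concept or role name $P$ holds exactly as asserted. For $1\le w\le k+1$, an additional predicate $P^w$ holds of $\vec b$ iff $P(\vec b)\in\mathcal A$ and $\min(\omega(P(\vec b)),k+1)=w$. Building $\mathcal D_{\mathcal A}$ only requires comparing weights with constants, which is in $\mathrm{AC}^0$ for both unary and binary encodings.

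## 4 First-Order Rewritability at Fixed Cost

This section proves the following theorem.

**Theorem 1** (BM 2026). *For every fixed $k\ge 0$, the problems $\mathrm{CQA}^k_p$ and $\mathrm{IQA}^k_c$ for $\text{DL-Lite}^{\mathcal H}_{\text{bool}}$ are in $\mathrm{AC}^0$ in data complexity. Moreover, from $k$, a weighted $\text{DL-Lite}^{\mathcal H}_{\text{bool}}$ TBox and a CQ (resp. IQ) $q$, one can compute an FO query that returns, over $\mathcal D_{\mathcal A}$, the $k$-cost possible (resp. certain) answers to $q$, for every weighted ABox $\mathcal A$ containing the individuals of $q$.*

Both halves follow from one statement.

**Proposition 2.** *Let $k\ge0$, let $\mathcal T$ be a weighted $\text{DL-Lite}^{\mathcal H}_{\text{bool}}$ TBox, and let $\psi(\vec z)=\exists\vec y\,\beta(\vec z,\vec y)$, where $\beta$ is a Boolean combination of IQs without individuals. One can compute an FO formula $\varphi(\vec z)$ such that, for every weighted ABox $\mathcal A$ and tuple $\vec a$ from $\mathsf{Ind}(\mathcal A)$,*
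$$
\mathcal D_{\mathcal A}\models\varphi(\vec a)
\quad\text{iff}\quad
\mathcal I\models\psi(\vec a)\text{ for some }\mathcal I\text{ with }\omega(\mathcal I)\le k .
$$

To obtain Theorem 1, regard the individuals of $q$ as further free variables. For possible answers, take $\psi=q$, which has the required form because atoms are IQs. For certain answers to an IQ, take $\psi=\neg q$ and use the rewriting $\neg\varphi$.

The $\mathrm{AC}^0$ bound also covers query individuals $a$ that are missing from $\mathcal A$, a situation that can be detected in $\mathrm{AC}^0$. If such an $a$ is to denote itself, add an assertion $B(a)$ with $B$ fresh. If it may denote any element, place its variable in $\vec y$ instead of $\vec z$.

We now fix $k$, $\mathcal T$ and $\psi$, and let $\Sigma$ be the set of concept and role names in $\mathcal T$ and $\psi$. Making all other names true everywhere satisfies the assertions that use them and affects neither $\mathcal T$ nor $\psi$. We therefore consider only names from $\Sigma$, while keeping all of $\mathsf{Ind}(\mathcal A)$.

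### 4.1 A Reconstruction Property

For a finite set $X$ of elements, used as parameters, let $Q(X)$ consist of the formulas
$$
A(x),\qquad r(x,x),\qquad r(x,d),\qquad \exists x'\,r(x,x'),
$$
where $A$ is a concept name, $r$ is a role (possibly inverse), and $d\in X$. The first three kinds are *atoms*, and we abbreviate the fourth by $\exists r$.

If $X\subseteq\Delta^{\mathcal I}$, the *type* over $X$ of an element $e\in\Delta^{\mathcal I}\setminus X$ is
$$
\mathsf{tp}_{\mathcal I}(e)=\{\alpha\in Q(X)\mid\mathcal I\models\alpha(e)\},
$$
and $\mathsf{TP}_X(\mathcal I)$ is the set of types of all such elements. We say that $X$ *covers* $\mathcal I$ if all violations of CIs from $\mathcal T$ lie in $X$ and all violations of RIs from $\mathcal T$ lie in $X\times X$.

Let $U$ be a set disjoint from $X$, with a labelling $\lambda:U\to\mathsf{TP}_X(\mathcal I)$. The *reconstruction* of $\mathcal I$ along $\lambda$ is the interpretation with domain $X\cup U$ given by three rules:

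- **(R1)** An atom whose arguments all lie in $X$ holds iff it holds in $\mathcal I$.
- **(R2)** For $u\in U$ and an atom $\alpha\in Q(X)$, $\alpha(u)$ holds iff $\alpha\in\lambda(u)$.
- **(R3)** For distinct $u,u'\in U$, $r(u,u')$ holds iff $\exists r\in\lambda(u)$ and $\exists r^-\in\lambda(u')$.

This is well defined. Each ground atom falls under exactly one rule, according to whether it mentions zero, one or two distinct elements of $U$, and (R3) treats $r(u,u')$ and $r^-(u',u)$ alike.

**Lemma 3.** *Let $X$ be a finite set that covers $\mathcal I$, and let $\lambda$ take every value in $\mathsf{TP}_X(\mathcal I)$ at least twice. The reconstruction $\mathcal J$ of $\mathcal I$ along $\lambda$ has the following properties:*

1. *$\mathsf{tp}_{\mathcal J}(u)=\lambda(u)$ for all $u\in U$, and hence $\mathsf{TP}_X(\mathcal J)=\mathsf{TP}_X(\mathcal I)$;*
2. *$\mathcal I$ and $\mathcal J$ satisfy the same Boolean IQs with parameters from $X$;*
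3. *$\mathit{vio}_\tau(\mathcal J)=\mathit{vio}_\tau(\mathcal I)$ for all $\tau\in\mathcal T$.*

*Proof.* **Point 1.** Let $\lambda(u)=\mathsf{tp}_{\mathcal I}(e)$. Rule (R2) settles the atoms, so consider $\exists r$. If $u$ has an $r$-successor in $\mathcal J$, then by (R2) and (R3), $\lambda(u)$ contains some $r(x,d)$, or $r(x,x)$, or $\exists r$. In each case $e$ has an $r$-successor in $\mathcal I$, so $\exists r\in\lambda(u)$.

Conversely, let $\exists r\in\lambda(u)$, and pick $e'$ with $(e,e')\in r^{\mathcal I}$. If $e'\in X$, then $(u,e')\in r^{\mathcal J}$ by (R2). Otherwise $\mathsf{tp}_{\mathcal I}(e')$ contains $\exists r^-$. This type is used at least twice, so it labels some $u'\neq u$, and $(u,u')\in r^{\mathcal J}$ by (R3).

**Point 2.** Take a match of such an IQ in either interpretation. If the match lies within $X$, it is a match in the other one by (R1). Otherwise it sends a variable, say $x$, to an element outside $X$. The IQ is then equivalent to $\exists x\,\alpha(x)$ for some $\alpha$ in the type of that element. By Point 1, the other interpretation realizes this type too.

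**Point 3.** Whether an element or pair from $X$ violates $\tau$ is a Boolean combination of IQs with parameters from $X$. By Point 2, $\mathcal I$ and $\mathcal J$ have the same violations within $X$. Since $X$ covers $\mathcal I$, it remains to show that no violation in $\mathcal J$ involves an element of $U$.

By Point 1, each $u\in U$ satisfies the same basic concepts as some element of $\Delta^{\mathcal I}\setminus X$, and thus violates no CI. Now consider an RI $r\sqsubseteq s$. In $\mathcal I$, every $r$-edge with an endpoint outside $X$ is an $s$-edge. Hence a type in $\mathsf{TP}_X(\mathcal I)$ that contains one of
$$
r(x,d),\quad r^-(x,d),\quad r(x,x),\quad \exists r,\quad \exists r^-
$$
also contains the corresponding formula for $s$. So whenever (R2) or (R3) puts a pair into $r^{\mathcal J}$, the same rule puts it into $s^{\mathcal J}$. ∎

**Example 1.** Let $\mathcal I$ interpret $r$ as the successor relation on $\mathbb Z$, and let $X=\emptyset$. The only type is $\{\exists r,\exists r^-\}$, and the reconstruction with two copies is a cycle of length two. A single copy would need a loop, making the IQ $\exists x\,r(x,x)$ true. The cycle does satisfy the CQ $\exists x\exists y\,(r(x,y)\wedge r(y,x))$, which fails in $\mathcal I$, so Point 2 does not extend to CQs. This is to be expected, since certain answers to CQs are coNP-hard already for $k=1$ (BM 2026, Theorem 7).

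### 4.2 The Rewriting and Its Correctness

Let $n=2k+|\vec z|+|\vec y|$. A *template* $\sigma=(\mathcal M,X,N,\vec c)$ consists of an interpretation $\mathcal M$, sets $N\subseteq X\subseteq\Delta^{\mathcal M}$, and a tuple $\vec c\in N^{|\vec z|}$, such that:

- $|X|\le n$, and each type over $X$ is realized at most twice outside $X$;
- $X$ covers $\mathcal M$;
- $\mathcal M\models\beta(\vec c,\vec e)$ for some tuple $\vec e$ from $X$.

The set $N$ marks the elements of $X$ that are to be ABox individuals. Since $|Q(X)|\le|\Sigma|(2n+3)$, a template has at most $n+2\cdot2^{|\Sigma|(2n+3)}$ elements. Up to isomorphism there are thus finitely many templates, and they can be listed effectively.

Given $\sigma$, take a fresh variable $v_d$ for each $d\in N$. For a formula $\alpha$ with parameters from $N$, let $\hat\alpha$ be the result of replacing each $d$ by $v_d$. We use two conditions. The first says that the assertions over $N$ that fail in $\mathcal M$ are affordable:
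$$
\mathsf{budget}_\sigma:\qquad
\omega_{\mathcal T}(\mathcal M)+\sum_{P(\vec d)}\ \sum_{w=1}^{k+1}w\cdot\big[P^w(v_{\vec d})\big]\ \le\ k .
$$
Here $P(\vec d)$ ranges over the atoms with $P\in\Sigma$ and arguments in $N$ that are false in $\mathcal M$, $v_{\vec d}$ is the corresponding tuple of variables, and $[\cdot]\in\{0,1\}$ is the truth value. The inequality is a Boolean function of finitely many atoms, so it can be written as a quantifier-free formula.

The second condition says that what the ABox asserts about any other individual is contained in some type of $\mathcal M$:
$$
\mathsf{fit}_\sigma:=\forall x\,\Big(\bigwedge_{d\in N}x\ne v_d\ \rightarrow\bigvee_{t\in\mathsf{TP}_X(\mathcal M)}\ \bigwedge_{\alpha\in Q(N)\setminus t}\neg\hat\alpha(x)\Big).
$$
With $\sigma$ ranging over the templates up to isomorphism, the rewriting is
$$
\varphi(\vec z):=\bigvee_\sigma\ \exists (v_d)_{d\in N}\,\Big(\bigwedge_{d\ne d'}v_d\ne v_{d'}\ \wedge\ \bigwedge_i z_i=v_{c_i}\ \wedge\ \mathsf{budget}_\sigma\ \wedge\ \mathsf{fit}_\sigma\Big).
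$$

*Proof of Proposition 2.* $(\Leftarrow)$ Suppose that $\omega(\mathcal I)\le k$ and $\mathcal I\models\beta(\vec a,\vec e)$. Let $X$ consist of the entries of $\vec a$ and $\vec e$, together with all elements that occur in a violation of an axiom or in an assertion that fails in $\mathcal I$. Each violation or failed assertion costs at least 1 and contributes at most two elements, so $|X|\le n$. Clearly $X$ covers $\mathcal I$.

Put $N=X\cap\mathsf{Ind}(\mathcal A)$, and let $\mathcal M$ be the reconstruction of $\mathcal I$ with exactly two copies of each type in $\mathsf{TP}_X(\mathcal I)$. By Lemma 3, $\sigma=(\mathcal M,X,N,\vec a)$ is a template. We show that its disjunct holds in $\mathcal D_{\mathcal A}$ under $\vec z\mapsto\vec a$ and $v_d\mapsto d$. The equalities and inequalities between variables are immediate.

By Point 3, $\omega_{\mathcal T}(\mathcal M)=\omega_{\mathcal T}(\mathcal I)$. By (R1), an assertion over $N$ that fails in $\mathcal M$ also fails in $\mathcal I$. The left-hand side of $\mathsf{budget}_\sigma$ is therefore at most $\omega(\mathcal I)\le k$.

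For $\mathsf{fit}_\sigma$, let $b\in\mathsf{Ind}(\mathcal A)\setminus N$. Then $b\notin X$, so $\mathcal I$ satisfies every assertion that mentions $b$. Each $\alpha\in Q(N)$ that is true of $b$ in $\mathcal D_{\mathcal A}$ is witnessed by such an assertion, and so belongs to $\mathsf{tp}_{\mathcal I}(b)$. By Point 1, this type is in $\mathsf{TP}_X(\mathcal M)$.

$(\Rightarrow)$ Suppose that the disjunct for $\sigma=(\mathcal M,X,N,\vec c)$ holds of $\vec a$ in $\mathcal D_{\mathcal A}$. The variables $v_d$ take distinct values, so we may rename the elements of $\mathcal M$ in such a way that each $v_d$ has value $d$ and $\Delta^{\mathcal M}\cap\mathsf{Ind}(\mathcal A)=N$. Then $\vec c=\vec a$.

For each $b\in\mathsf{Ind}(\mathcal A)\setminus N$, the formula $\mathsf{fit}_\sigma$ provides a type $\lambda(b)\in\mathsf{TP}_X(\mathcal M)$ containing every $\alpha\in Q(N)$ that is true of $b$ in $\mathcal D_{\mathcal A}$. Extend $\lambda$ by two fresh elements for each type in $\mathsf{TP}_X(\mathcal M)$, and let $\mathcal J$ be the reconstruction of $\mathcal M$ along $\lambda$. Its domain contains $\mathsf{Ind}(\mathcal A)$. By Points 2 and 3 of Lemma 3, $\mathcal J\models\psi(\vec a)$ and $\omega_{\mathcal T}(\mathcal J)=\omega_{\mathcal T}(\mathcal M)$.

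It remains to examine the assertions of $\mathcal A$, according to how many distinct individuals outside $N$ they mention.

- *None.* By (R1), the assertion fails in $\mathcal J$ iff it fails in $\mathcal M$.
- *One, say $b$.* The assertion is $\alpha(b)$ for an atom $\alpha\in Q(N)$. Then $\alpha\in\lambda(b)$, so it holds by (R2).
- *Two.* The assertion is $r(b,b')$ with $b\neq b'$. Then $\exists r\in\lambda(b)$ and $\exists r^-\in\lambda(b')$, so it holds by (R3).

Thus the assertions that fail in $\mathcal J$ are exactly those counted in $\mathsf{budget}_\sigma$. As that inequality holds, none of them is counted with $w=k+1$, so each is counted with its true weight. Hence $\omega(\mathcal J)\le k$. ∎

This completes the proof of Theorem 1.

## 5 Conclusion

We have derived the fixed-cost rewritability theorem of (BM 2026) for $\text{DL-Lite}^{\mathcal H}_{\text{bool}}$ from one reconstruction lemma. For a query with $m$ terms, each disjunct of $\varphi$ guesses at most $2k+m$ individuals, whatever the TBox. The corresponding bound in (BM 2026) is exponential in $k$ and in the number of names in the TBox. Our bound on the number of disjuncts is still doubly exponential, so we make no claim of practical efficiency. Rule (R3) may also place several roles on the same pair of elements, so it would have to be changed to handle negative role inclusions.
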